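# One private report per vehicle: the precision of load flattening without price iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Privacy-preserving dual splitting schedules electric vehicles by repeatedly broadcasting a price and collecting noisy responses. This article studies what is lost when each vehicle sends a single report, without feedback. There are $N$ vehicles and $T$ time slots. Each vehicle has a unit power limit, an energy demand and at most $k$ charging windows, with $k$ fixed. The target is bounded, the regularization weight is $\sigma\in[0,1]$, and reports are $\varepsilon$-locally differentially private with $\varepsilon\le1$. Let $T$ and $M=N\varepsilon^2$ exceed a constant. If reports are written before the target is known, the minimax excess cost per slot is, up to factors polylogarithmic in $NT$,**

$$\Psi=\min\left\{\frac{T^{2k-1}\min(T,1/\sigma)}{M},\ \frac{T^{k-1}}{\sqrt M},\ M^{-1/(2k)}\right\}.$$

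**For large fleets, each additional window therefore costs a factor $T^2$, which price feedback avoids. When $\sigma\le1/T$, and either $k=1$ or $M\ge T^{2k+2}$, announcing the target in advance gains at most polylogarithmic factors.**

## I. Introduction

We consider a fleet of electric vehicles whose average consumption should track a target while each vehicle keeps its constraints secret. Belletti, Le Floch, Moura and Bayen [1] solve this problem by dual splitting, and limit the number of iterations to protect privacy. After $i$ iterations with noise variance $\eta^2$, their bound on the dual error is $2T\eta^2(1+1/\sigma)/(Ni)$. Hiding an arbitrary profile in $[0,1]^T$ at privacy level $\varepsilon$ calls for $\eta^2/i$ of order at least $T/\varepsilon^2$. At that calibration the bound is of order $T(1+1/\sigma)/M$ per slot. We ask whether the iteration budget can be cut to one.

Other private charging schemes also iterate, with a trusted server [2] or with obfuscated states [3]. One-round local privacy has mostly been studied in learning. It was separated from interactive privacy in [4]. For convex optimization, Smith, Thakurta and Upadhyay [5] gave one-round algorithms whose sample size is exponential in the dimension, and Dagan and Feldman [6] proved exponential lower bounds for linear models. For linear queries fixed in advance, [7] approximately characterizes the one-round sample complexity, and [8] obtains mean square error of order $M^{-1/2}$ up to logarithms.

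These results do not give the rate for charging. Constraints with $k$ windows are far simpler than general convex sets. On the other hand, the relevant queries depend on the order of the optimal prices, which is unknown when the reports are written.

Under the assumptions in the abstract, Theorem 1 shows that the rate is $\Psi$ for reports that ignore the target. With one window, a single report matches the order of the calibrated bound of [1], up to logarithms. With two or more windows and a large fleet, it cannot. Theorem 2 gives a lower bound for a public target, which is tight up to logarithms in the cases listed in the abstract. Its proof embeds half-space counting into charging windows.

Section II sets out the model. Section III builds the report and two decoders. Section IV constructs hard fleets, and Section V collects the theorems and compares them with dual splitting.

## II. General problem formulation

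A vehicle has a *type* $x=(A,e)$. The set $A\subset[T]$ is a union of at most $k$ intervals, and $e\in[0,|A|]$ is the energy demand. As in [2], [9], with unit power limits, its constraint set is

$$\mathcal C(x)=\Big\{u\in[0,1]^T:\ u_t=0\text{ for }t\notin A,\ \textstyle\sum_tu_t=e\Big\}.$$

Write $\bar u=\frac1N\sum_nu_n$. The objective is that of [1, Sec. V].

Main problem:

$$F^*=\min_{u_n\in\mathcal C(x_n)}F(u),\qquad F(u)=\frac12\|\bar u-o\|^2+\frac{\sigma}{2N}\sum_{n=1}^N\|u_n\|^2 .$$

We assume $\|o\|_\infty\le B$ for a fixed $B\ge12k$. Put $T_\sigma=\min(T,1/\sigma)$ and $\Lambda=\log(NT)$. Constants depend only on $k$ and $B$. The symbol $\lesssim$ hides a constant, and $\lessapprox$ also hides a constant power of $\Lambda$.

In a *one-round protocol*, all vehicles publish their reports simultaneously, and independently given public coins. Changing a vehicle's type changes the probability of any set of its reports by a factor of at most $\exp(\varepsilon)$. The form and length of a report are unrestricted. Each vehicle then chooses $u_n\in\mathcal C(x_n)$ from its type, its coins, the target and everything published.

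The protocol is *blind* if the reporting rules do not depend on $o$, and *informed* if they may. Let $R_{\rm bl}$ and $R_{\rm inf}$ be the smallest worst-case values of $\mathbb E[F(u)-F^*]/T$ in these classes. The worst case is over fleets and targets. Clearly $R_{\rm inf}\le R_{\rm bl}$.

For either class,

$$R(T)\ge\tfrac12R(T')\qquad\text{whenever }T'\le T.\tag{1}$$

Indeed, repeat each slot of a $T'$-slot instance $w=\lfloor T/T'\rfloor$ times and multiply energies by $w$. Make the remaining slots unavailable, with target zero. The optimum is multiplied by $w$. Averaging a schedule over repeated slots preserves feasibility and does not increase its cost. Since $T\le2wT'$, (1) follows.

## III. Optimization from a single report

This section constructs a blind protocol with error $\lessapprox\Psi$. Since $\Psi\ge1/N$, errors of order $1/N$ per slot can be ignored. We may thus replace $\sigma$ by $\max(\sigma,1/N)$. We may also round energies down to multiples of a power of two $h_0\in(\frac1{2N},\frac1N]$, and top up the schedules afterwards. Moving each $u_n$ by $h_0$ in $\ell_1$ changes $F$ by at most $(B+2)h_0$. The set $\mathcal X$ of types is now finite, with $\log|\mathcal X|\lesssim\Lambda$.

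### A. A report that answers every price

*1) Dual reformulation:* For a predicted load $z\in[0,1]^T$, let $\lambda=z-o$ and

$$\mathcal L(u,z)=F(u)-\tfrac12\|\bar u-z\|^2=\frac1N\sum_n\Big(\langle\lambda,u_n\rangle+\frac\sigma2\|u_n\|^2\Big)+\frac{\|o\|^2-\|z\|^2}2 .$$

Each vehicle can compute its own part of the minimizer $u(z)$. The dual function $G(z)=\mathcal L(u(z),z)$ satisfies

$$G(z)\le F^*,\qquad F(u(z))-G(z)=\tfrac12\|\bar u(z)-z\|^2.\tag{2}$$

*2) Expanding the response over scales:* Fix $z$. Let $v_t(\theta)$ be $(\theta-\lambda_t)/\sigma$ clipped to $[0,1]$. For any real $e$, define

$$\theta(A,e)=\sup\Big\{\theta:\sum_{t\in A}v_t(\theta)\le e\Big\}\in[-\infty,\infty],\qquad w(A,e)=v(\theta(A,e)).$$

The entries of $w(A,e)$ on $A$ sum to $e$ clipped to $[0,|A|]$. By the optimality conditions, the response of type $(A,e)$ is $\mathbf 1_A\,w(A,e)$. If $|A\triangle A'|+|e-e'|\le r$, the definition of $\theta$ gives, entrywise,

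$$w(A,e-r)\le w(A',e')\le w(A,e+r).\tag{3}$$

Let $h$ range over $h_0,2h_0,\dots,H$, where $H$ is the least power of two that is at least $T$. For $h\ge1$, let $A^h$ be the union of the dyadic blocks of length $h$ that meet $A$, intersected with $[T]$. For $h<1$, let $A^h=A$. The number of possible sets $A^h$ is at most a constant times

$$W_h=\big(T/\max(h,1)\big)^{2k}.$$

Put $x^h=(A^h,h\lfloor e/h\rfloor)$, so that $x^{h_0}=x$ and $(x^h)^{2h}=x^{2h}$. For a rounded type $y=(A',e')$ at scale $h$, set

$$a_h(y)=\mathbf 1_{A'}\big(w(y)-w(y^{2h})\big),$$

with the second term omitted when $h=H$. By telescoping, the response of $x=(A,e)$ is $\sum_hf_h(x)$, where $f_h(x)=\mathbf 1_A\,a_h(x^h)$.

Let $\kappa=4k+2$ and $r=\kappa h/2$. Passing from $y$ to $y^{2h}$ adds at most $2kh$ slots and changes the energy by at most $h$. By (3),

$$|a_h(y)|\le\mathbf 1_{A'}\big(w(A',e'+r)-w(A',e'-r)\big).$$

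This also holds for $h=H$, because then $e'-r<0$. The right side has entries at most $1$ and $\ell_1$ norm at most $\kappa h$.

Fix $A'$ and sum over $e'\in h\mathbb Z$. Each entry telescopes to at most $\kappa$. Moreover, $v$ is $1/\sigma$-Lipschitz in the maximum norm and varies only on an interval of length at most $2B+2$. The maximum norms therefore sum to at most $\kappa(2B+2)/\sigma$. Using $\|a\|^2\le\|a\|_1\|a\|_\infty$ proves the following.

**Lemma 1:** For every $z\in[0,1]^T$, scale $h$, type $x$ and slot $t$, we have $\|f_h(x)\|_\infty\le1$, $\|f_h(x)\|_1\le\kappa h$, and

$$\sum_ya_{h,t}(y)^2\lesssim W_h,\qquad\sum_y\|a_h(y)\|^2\lesssim W_h\min(T,h/\sigma)\le T^{2k}T_\sigma .$$

*3) The report:* Partition $A$ into $O(\Lambda)$ dyadic intervals, as in the tree mechanism [10]. Encode $x$ by a binary vector indexed by triples $(h,y,I)$. Its entry is $1$ exactly when $y=x^h$ and $I$ is an interval of the partition. There are $O(\Lambda^2)$ such entries.

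A *record* $Y$ is this vector plus independent Laplace noise in every coordinate. Choose an integer $L\lesssim\Lambda$ with $L!\ge N^2$. A noise scale $\lessapprox1/\varepsilon$ makes a record $(\varepsilon/L)$-private [11].

The public coins draw $N$ vehicles independently and uniformly. A vehicle's report contains one record for each time it is drawn. If some vehicle is drawn more than $L$ times, nobody reports. This is $\varepsilon$-private and blind.

The exception has probability at most $N/L!\le1/N$, and every feasible schedule has bounded excess per slot. We may therefore analyze the experiment without the cap. Its $N$ records are independent, and their types follow the empirical law $P$ of the fleet.

Given $z$, one record yields

$$Z_{h,t}=\sum_y\sum_{I\ni t}a_{h,t}(y)\,Y_{h,y,I},\qquad Z=\sum_hZ_h .$$

Conditionally on the type $x$, the mean of $Z_{h,t}$ is $f_{h,t}(x)$. Hence $\mathbb EZ_{h,t}=P(f_{h,t})$ and $\mathbb EZ=\bar u(z)$. Each slot lies in $O(\Lambda)$ dyadic intervals, so Lemma 1 gives

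$$\operatorname{Var}Z_{h,t}\lessapprox W_h/\varepsilon^2,\qquad\mathbb E\|Z-\bar u(z)\|^2\lessapprox T^{2k}T_\sigma/\varepsilon^2.\tag{4}$$

### B. Two decoders

*1) Replaying the incremental descent:* The first decoder runs the incremental method of [1] on the records, with the weights of [12] and primal averaging as in [13].

Suppose that $Z^{(i)}=\bar u(z_i)+\zeta_i$, where $\zeta_i$ has conditional mean zero and $\mathbb E\|\zeta_i\|^2\le V$. Start at $z_1=0$, and let $z_{i+1}$ be the projection of $z_i+\frac2{i+1}(Z^{(i)}-z_i)$ on $[0,1]^T$. The vehicles apply

$$\hat u=\sum_{i=1}^N\alpha_iu(z_i),\qquad\alpha_i=\frac{2i}{N(N+1)}.$$

For $z\in[0,1]^T$ we have $\mathcal L(u(z_i),z)-G(z_i)=\langle\bar u(z_i)-z_i,z-z_i\rangle-\frac12\|z-z_i\|^2$. Projection is nonexpansive, so $i$ times this quantity is at most

$$\frac{i(i-1)}4\|z-z_i\|^2-\frac{i(i+1)}4\|z-z_{i+1}\|^2+\|Z^{(i)}-z_i\|^2-i\langle\zeta_i,z-z_i\rangle .$$

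Sum over $i$, and take $z$ to be the mean load $\hat z$ of $\hat u$. Put $\mathcal D=F(\hat u)-\sum_i\alpha_iG(z_i)$ and $\bar\zeta=\sum_i\alpha_i\zeta_i$. Let $z^*$ be the optimal mean load. Convexity of $\mathcal L$ in $u$ gives

$$\mathcal D\le\frac{2\sum_i\|Z^{(i)}-z_i\|^2}{N(N+1)}-\langle\bar\zeta,\hat z-z^*\rangle-\sum_i\alpha_i\langle\zeta_i,z^*-z_i\rangle .$$

The first term has mean at most $2(V+T)/N$, and the last has mean zero. Since $\frac12\|\hat z-z^*\|^2\le F(\hat u)-F^*\le\mathcal D$, the middle term is at most $\|\bar\zeta\|^2+\mathcal D/2$. Finally, $\mathbb E\|\bar\zeta\|^2\le2V/N$.

**Lemma 2:** $\mathbb E[F(\hat u)-F^*]\le\mathbb E\mathcal D\le8(V+T)/N$. Taking $Z^{(i)}$ from the $i$th record and using (4), we get $R_{\rm bl}\lessapprox T^{2k-1}T_\sigma/M$.

*2) Fitting a surrogate fleet:* Lemma 2 pays for noise in every slot at every scale. Yet $\|f_h\|_1\le\kappa h$, so fine scales can have a large effect on only a few slots. The second decoder finds these slots. It uses multiplicative weights as in [14], and reuses data until they trigger an update, an idea from [15].

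For a law $Q$ on $\mathcal X$, Brouwer's theorem gives a point $z_Q\in[0,1]^T$ at which the mean response under $Q$ equals $z_Q$. Compute the functions $f_h$ at $z_Q$, and put $d_h=(P-Q)(f_h)$. Then

$$\bar u(z_Q)-z_Q=\sum_hd_h,\qquad\|d_h\|_\infty\le2,\qquad\|d_h\|_1\le2\kappa h.\tag{5}$$

Fix a tolerance $\Gamma$. A *test* is a pair $(h,\mu)$ with $\mu\in\{1,\frac12,\dots,h_0\}$ and $\tau:=\Gamma/(2\kappa h\mu)\le1$. Give it $\lfloor2\tau^{-2}\log|\mathcal X|\rfloor+1$ batches of records, all batches being disjoint. By (4), a batch of size $\lessapprox W_h/(\varepsilon\mu)^2$ suffices for a median of means to estimate a fixed $d_{h,t}$ within $\mu/4$, with failure probability at most $(NT)^{-4}$.

One test thus needs $\lessapprox W_hh^2/(\varepsilon\Gamma)^2$ records. Every test has $h\ge\Gamma/(2\kappa)$, which implies $W_hh^2\lesssim T^{2k}\min(1,\Gamma^{2-2k})$. There are $O(\Lambda^2)$ tests. Hence $N$ records suffice if, for a large constant $C$,

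$$\Gamma=C\Lambda^C\min\big(T^k/\sqrt M,\ TM^{-1/(2k)}\big).$$

> **Data:** Records, target $o$
> **Result:** Predicted load $z$; the vehicles apply $u(z)$
>
> Start with $Q$ uniform on $\mathcal X$, and repeat:
>
> 1. Examine the tests in a fixed order. For $(h,\mu)$, compute estimates $\hat d_t$ of $d_{h,t}$ from its current batch. Let $S=\{t:|\hat d_t|\ge3\mu/4\}$. The test *fires* if $|S|\mu^2\ge\Gamma$.
> 2. If no test fires, return $z_Q$.
> 3. At the first test that fires, put $f=(\kappa h)^{-1}\sum_{t\in S}\operatorname{sign}(\hat d_t)f_{h,t}$. Multiply $Q$ by $\exp(\tau f)$ and normalize.
> 4. Discard that test's current batch. If it has none left, return $z_Q$.
>
> **Algorithm 1:** Surrogate fleet decoder

We first check that reusing batches is valid. Fix a batch, and consider a modified run in which this batch never fires. That run is independent of the batch and makes at most $N+1$ passes. It agrees with the real run until the batch fires and is discarded. Every estimate taken from the batch therefore belongs to a list of at most $(N+1)T$ queries independent of it. By a union bound, all estimates from all batches are accurate with probability at least $1-1/N$.

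Assume they are. When a test fires, $|f|\le1$ and $(P-Q)(f)\ge|S|\mu/(2\kappa h)\ge\tau$. By Hoeffding's lemma, the update changes $\mathrm{KL}(P\|Q)$ by

$$-\tau P(f)+\log Q(\exp(\tau f))\le-\tau(P-Q)(f)+\tau^2/2\le-\tau^2/2 .$$

Initially $\mathrm{KL}(P\|Q)\le\log|\mathcal X|$. No test exhausts its batches, and the run ends at step 2.

At that point, $\mu^2|\{t:|d_{h,t}|\ge\mu\}|<\Gamma$ for every test. For pairs with $\tau>1$, the same inequality follows from (5). Grouping entries by dyadic size gives $\|d_h\|^2\lesssim\Lambda\Gamma+Th_0^2\lessapprox\Gamma$. Equations (2) and (5) bound the excess cost by $\lessapprox\Gamma$.

**Lemma 3:** $R_{\rm bl}\lessapprox\min\big(T^{k-1}/\sqrt M,\ M^{-1/(2k)}\big)$.

## IV. Limits imposed by privacy

Vehicles may use their secret types when they act, so a lower bound for estimation is not yet one for scheduling. We add flexible vehicles whose best action depends on the other vehicles' secrets.

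### A. From schedules to hypothesis tests

*1) Hard families:* Let $\ell:[T]\to\mathbb Z$ assign a *level* to each slot. A type $(A,e)$ is *rigid with threshold $l$* if $e=|\{t\in A:\ell(t)\le l\}|$. Its *reference schedule* is the indicator of this set. For a signed measure $\nu$ on rigid types, let $g(\nu)$ be the integral of the reference schedule.

Fix distinct slots $t_j,t_j'$ for $j\in[m]$, and positive numbers $\rho,\gamma,\Phi$. A *hard family* is a random parameter $s$ that determines $\ell$, a measure $P$ and signed measures $\nu_1,\dots,\nu_m$ on rigid types. We require:

- **(H1)** Each pair $\{t_j,t_j'\}$ is exactly one level set of $\ell$.
- **(H2)** $P$ has mass at most $1/2$, each $\nu_j$ has total mass zero, and $\gamma\sum_j|\nu_j|\le P$.
- **(H3)** $g(\nu_j)$ equals $1$ at $t_j$ and vanishes at the other $2m-1$ marked slots. Also $\sum_j|g(\nu_j)_t|\le4^k$ for all $t$.
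- **(H4)** $\frac1m\sum_j\mathbb E_s[\nu_j(f)^2]\le\Phi$ for every fixed function $f$ on types with $|f|\le1$.
- **(H5)** $\rho N$ is an integer, $m\rho\le\frac12$, $\sigma\le4\rho$, $\gamma\le4^{-k-2}\rho$, $N\gamma^2\ge128T$ and $M\gamma^2\Phi\le1/1400$.

For each $j$, the fleet contains $\rho N$ *probes*, with $A=[T]$ and $e=|\{t:\ell(t)<\ell(t_j)\}|+1$. Their reference schedule $g_j$ is $1$ below level $\ell(t_j)$, $\frac12$ on that level, and $0$ above it.

Draw uniform signs $b\in\{\pm1\}^m$, independently of $s$. Complete $P+\gamma\sum_jb_j\nu_j$ to mass $1-m\rho$ with the idle type $(\emptyset,0)$. The remaining vehicles are independent draws from this measure, normalized. The target is

$$o=g(P)+\rho\sum_jg_j-8\rho\ell.\tag{6}$$

Let $\bar g$ be the fleet's mean reference schedule. Then

$$\delta:=\bar g-o-8\rho\ell=\gamma\sum_jb_jg(\nu_j)+\zeta,\qquad\mathbb E\|\zeta\|^2\le T/N.$$

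By (H5), the event $\mathcal E=\{\|\zeta\|_\infty\le\gamma/4\}$ has probability at least $7/8$. On $\mathcal E$, we have $\|\delta\|_\infty\le\rho/4$ and $b_j(\delta_{t_j}-\delta_{t_j'})\ge\gamma/2$.

*2) The optimal schedule:* Work on $\mathcal E$, and put

$$y_j^*=\frac{\rho}{\rho+\sigma}\cdot\frac{\delta_{t_j'}-\delta_{t_j}}2 .$$

Then $|y_j^*|\le\rho/4$ and $-b_jy_j^*\ge\gamma/20$. Let $u^*$ be the reference schedule, except that probes of class $j$ draw $\frac12+y_j^*/\rho$ at $t_j$ and $\frac12-y_j^*/\rho$ at $t_j'$.

The marginal cost $c_n=\bar u^*-o+\sigma u_n^*$ of each vehicle satisfies $-\rho/2\le c_{n,t}-8\rho\ell(t)\le9\rho/2$. Marginal costs on distinct levels are therefore separated by at least $3\rho$. By the choice of $y_j^*$, a probe has equal marginal costs on its own pair.

Each vehicle thus has a number $\theta_n$ with $c_{n,t}\le\theta_n-\rho$ on its full slots and $c_{n,t}\ge\theta_n+\rho$ on its empty available slots. For a probe, $c_{n,t}=\theta_n$ on its pair. Expand $F$ around $u^*$ and use $\sum_t(u_{n,t}-u^*_{n,t})=0$. Every feasible $u$ satisfies

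$$F(u)-F(u^*)\ge\frac12\|\bar u-\bar u^*\|^2+\frac\rho N\sum_n{\sum_t}'|u_{n,t}-u^*_{n,t}|,\tag{7}$$

where the prime omits each probe's own pair. In particular, $u^*$ is optimal.

Let $y_j=\frac1N\sum(u_{n,t_j}-\frac12)$, summed over the probes of class $j$. Guess $b_j=+1$ if $y_j<0$, and $b_j=-1$ otherwise. A wrong guess forces $|y_j-y_j^*|\ge\gamma/20$.

Write $(\bar u-\bar u^*)_{t_j}=y_j-y_j^*+r_j$, where $r_j$ comes from the other vehicles. Slot $t_j$ contributes at least $\frac12(y_j-y_j^*+r_j)^2+\rho|r_j|$ to (7). Whether or not $|r_j|\ge\gamma/40$, each wrong guess costs at least $\gamma^2/3200$.

*3) Information in the reports:* Suppose the reporting rules do not depend on $s$, and condition on the public coins. For a vehicle that is not a probe, let $1+f_Y(x)$ be the density of its report $Y$ under type $x$, relative to the idle type. Only finitely many types are involved. Privacy gives $|f_Y|\le2\varepsilon$ and $1+f_Y\ge\exp(-1)$.

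Flipping $b_j$ changes the report density by at most $4\gamma|\nu_j(f_Y)|$. The resulting Kullback–Leibler divergence is at most the chi-square divergence, and hence at most $16\exp(1)\gamma^2\,\mathbb E_Y[\nu_j(f_Y)^2]$. Here $Y$ follows the law for the idle type.

Sum over vehicles and average over $s,b,j$. By (H4) and (H5), the total is at most $175M\gamma^2\Phi\le1/8$. Given $s$, the probes' types, coins and reports carry no further information about $b$. Pinsker's inequality shows that, on average over $j$, the guess is wrong with probability at least $3/8$. This is Assouad's method, adapted to local privacy in [16]. Intersecting with $\mathcal E$ leaves probability at least $1/4$.

**Lemma 4:** A hard family whose targets (6) are bounded by $B$ implies $R_{\rm bl}\ge m\gamma^2/(12800\,T)$. If (6) does not depend on $s$, the same bound holds for $R_{\rm inf}$.

### B. Two hard families

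Both families use the same layout. There are $2k$ *edge regions*, a left and a right one for each window. A *center region* lies between the two edges of the first window and contains the slots $t_j$. The two edges of every other window are adjacent. The slots $t_j'$ come last.

A vector $\xi$ with $2k$ coordinates says how far the windows extend outward into each edge region. The resulting set $A(\xi)$ contains the center and none of the $t_j'$. Throughout, $q$ exceeds a large constant, $c_1$ is a small constant, and $[x]$ is the unit mass at type $x$. We build each family on exactly the slots it needs, and then apply (1).

*1) A target revealed after the reports:* Let $q$ be the largest even integer at most $\min(T,M^{1/(2k)})/(7k)$. Put

$$m=\big\lfloor\min(q,\,1/\sigma,\,\sqrt M/q^k)\big\rfloor\ge1,\qquad\rho=\frac{\lfloor N/(2m)\rfloor}N,\qquad\gamma=\frac{c_1q^k}{\sqrt M}.$$

The center has $2km$ slots, with levels $1,\dots,2km$. The slots $t_j$ and $t_j'$ have level $2kj$. Each edge region has $q$ consecutive pairs of slots. In each pair, one slot is *cheap*, with level $0$, and the other has level $2km+1$. At most $7kq\le T$ slots are used.

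Let $\beta_{i,p}=1$ if the inner slot of pair $p$ in region $i$ is cheap, and $\beta_{i,p}=0$ otherwise. The parameter $s$ consists of these $2k$ vectors. They are independent and uniform among vectors with exactly $q/2$ ones.

For $\xi\in[q]^{2k}$, the set $A(\xi)$ contains the innermost $2\xi_i-1$ slots of region $i$. It has $\sum_i(\xi_i-1)+\beta(\xi)$ cheap slots, where $\beta(\xi)=\sum_i\beta_{i,\xi_i}$. The type

$$x_{\xi,j}=\Big(A(\xi),\ \sum_i(\xi_i-1)+2kj\Big)$$

does not depend on $s$, and is rigid with threshold $2kj-\beta(\xi)$. Let $P$ spread mass $1/2$ uniformly over these types, and put

$$\nu_j=4^kq^{-2k}\sum_\xi(-1)^{\beta(\xi)}[x_{\xi,j}].$$

Condition (H1) is immediate. For uniform $\xi$, the bits $\beta_{i,\xi_i}$ are independent and fair. Thus $\nu_j$ has mass zero, and (H2) holds for small $c_1$.

At the center slot of level $p$, the load $g(\nu_j)$ is $4^k\,\mathbb E_\xi[(-1)^{\beta(\xi)}\mathbf 1\{\beta(\xi)\le2kj-p\}]$. This equals $1$ for $p=2kj$, and vanishes unless $2k(j-1)<p\le2kj$. At an edge slot the load depends on one coordinate of $\xi$, and averaging over another gives zero. This proves (H3).

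Each vector $((-1)^{\beta_{i,p}})_p$ is centered, with covariance at most $2I$. Their tensor product has second moment at most $4^kI$. Hence (H4) holds with $\Phi=64^kq^{-2k}$. Finally, $\rho\ge1/(4m)$, $\sigma\le1/m$, $\gamma\le c_1/m$ and $N\gamma^2\ge c_1^2q^{2k}$, so (H5) holds. The target (6) lies in $[-12k,1]^T$.

Lemma 4 and (1) give $R_{\rm bl}\gtrsim mq^{2k-1}/M$. If $T\le M^{1/(2k)}$, this has the order of the smaller of the first two terms of $\Psi$. Otherwise it is $\gtrsim M^{-1/(2k)}$.

**Lemma 5:** If $T$ and $M$ exceed a constant, then $R_{\rm bl}\gtrsim\Psi$.

*2) A public target:* The preceding target would reveal $s$. We now hide the price order in the fleet itself. Background vehicles raise the prices of each edge region by a secret amount. This tilts an approximate hyperplane in the space of types, which separates the vehicles that charge at $t_j$ from those that do not.

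Let $q=2^a$ be the largest power of two below a small constant times $\min(T_\sigma,M^{1/(2k+2)})$. Put

$$D=2k+1,\qquad K=2k(a+1)+3,\qquad m=\Big\lfloor\frac q{8kK}\Big\rfloor,$$

$$\rho=\frac1N\Big\lfloor\frac N{28kDq}\Big\rfloor,\qquad\gamma=\frac{c_1q^k}{K^{k+1/2}\sqrt M}.$$

The parameter $s$ has independent coordinates. The coordinate $s_0$ is uniform on $[0,1]$, and $s_1,\dots,s_{2k}$ are uniform on $[0,q/2]$.

The center has slots $p=0,\dots,2q-1$, with levels $Dp$. Slot $t_j$ is number $p_j=q/2+4kK(j-1)<q$, and $t_j'$ has the same level. Edge region $i$ has slots $y=0,\dots,q-1$, numbered outward, with levels

$$D\big(\operatorname{rev}(y)+\lfloor s_i\rfloor\big)+i,$$

where $\operatorname{rev}$ reverses the $a$ binary digits. The only ties are the marked pairs, so (H1) holds. All levels lie in $[0,J)$, where $J=2qD$. For the rest of the construction, the horizon is $T=(2k+2)q+m$.

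For $\xi\in\{0,\dots,q-1\}^{2k}$, let $A(\xi)$ contain the slots $y<\xi_i$ of region $i$. Every feasible integer energy gives a rigid type on $A(\xi)$.

**The separating hyperplanes.** For integers $0\le r\le q$, van der Corput's estimate [17] reads

$$\big|\#\{y<\xi_i:\operatorname{rev}(y)<r\}-\xi_ir/q\big|\le a .$$

To check it, split $[0,\xi_i)$ into at most $a$ dyadic blocks. On a block of length $2^l$, the reversed values form one residue class modulo $q/2^l$, so the block contributes an error of at most $1$.

Let $r_j(\xi)$ be the rank of $t_j$ in $A(\xi)$, ordered by increasing level. It equals $p_j+1$ plus these counts, taken with $r=p_j-\lfloor s_i\rfloor$. Define

$$\pi_j(\xi)=p_j+s_0+\sum_{i=1}^{2k}\xi_i\,\frac{p_j-s_i}q .$$

Then $|r_j(\xi)-\lfloor\pi_j(\xi)\rfloor|<K$. For $l=0,\dots,k$, put $e_{j,l}(\xi)=\lfloor\pi_j(\xi)\rfloor+(2l-1)K$, and let

$$\nu_j=q^{-2k}\sum_\xi\sum_{l=0}^k(-1)^{l+1}\binom kl\big[(A(\xi),e_{j,l}(\xi))\big].$$

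This measure has mass zero. Its energies lie strictly between $r_j-2K$ and $r_j+2kK$. Since $q/2\le r_j\le|A(\xi)|-q$, they are positive and feasible. Since $r_{j+1}-r_j\ge4kK$, the intervals $[e_{j,0},e_{j,k}]$ are disjoint for fixed $\xi$.

A slot of rank $r$ is charged exactly when $e\ge r$. Its load under the inner sum is zero unless $e_{j,0}<r\le e_{j,k}$. The load equals $1$ when $e_{j,0}<r\le e_{j,1}$, as is the case for $t_j$. Its absolute value never exceeds $2^k$. This proves (H3).

**Keeping the target fixed.** Let $P$ be the sum of three measures:

1. For each $l=0,\dots,J-1$, put mass $\rho$ on the rigid types with threshold $l$ and set $A(\xi)$, with $\xi$ uniform.
2. For each such $l$ that is not the level of a marked pair, put mass $\rho$ on the rigid type with threshold $l$ and set $[T]$.
3. For each edge region $i$, add vehicles with $e=|A|$. Mass $9\rho D\lfloor s_i\rfloor$ has $A$ equal to the region. Mass $\rho D\lfloor s_i\rfloor$ has $A$ equal to its intersection with $A(\xi)$, with $\xi$ uniform.

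The total mass is at most $\rho Dq(4+10k)\le1/2$. The first measure gives mass at least $\rho q^{-2k}$ to every type in the support of a $\nu_j$. Hence (H2) holds once $2^k\gamma\le\rho$.

Let $\chi(t)$ be the fraction of vectors $\xi$ with $t\in A(\xi)$. The first two measures and the probes load slot $t$ by $\rho(1+\chi(t))(J-\ell(t))$, less $\rho/2$ on marked slots. Without the third measure, the part of (6) that depends on $s$ is therefore $-\rho D\lfloor s_i\rfloor(9+\chi(t))$ on region $i$, and zero elsewhere. The third measure cancels it exactly. The target does not depend on $s$, and $\|o\|_\infty\le1$.

**No report serves all the hyperplanes.** We prove (H4) by the Fourier method of geometric discrepancy [17]. Half-space discrepancy was applied to central differential privacy in [18].

Given $|f|\le1$, put $\varphi_\xi(y)=f(A(\xi),\lfloor y\rfloor)$ when this type is feasible, and $0$ otherwise. Then $\|\varphi_\xi\|_{L^2}^2\le T+1$. For $c\in\mathbb R$ and $\vartheta\in[0,1]^{2k}$, define

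$$U(c,\vartheta)=q^{-2k}\sum_\xi\sum_{l=0}^k(-1)^{l+1}\binom kl\varphi_\xi\big(c+\langle\vartheta,\xi\rangle+(2l-1)K\big).$$

Then $\nu_j(f)=U(c,\vartheta)$ at $c=p_j+s_0$ and $\vartheta_i=(p_j-s_i)/q$. For uniform $j$, this random point has density at most $4^k/m$. The Fourier transform of $U$ in $c$ has modulus

$$q^{-2k}\,|2\sin K\omega|^k\,\Big|\sum_\xi\hat\varphi_\xi(\omega)\exp(\mathrm i\omega\langle\vartheta,\xi\rangle)\Big| .$$

Enlarge each side of $[0,1]^{2k}$ to a whole number of periods $2\pi/|\omega|$. By orthogonality, the square of the last factor integrates over $\vartheta$ to at most $(1+2\pi/|\omega|)^{2k}\sum_\xi|\hat\varphi_\xi(\omega)|^2$. Also $|2\sin K\omega|(1+2\pi/|\omega|)\le2+4\pi K$. Plancherel's theorem gives (H4) with

$$\Phi=\frac{4^k}m(2+4\pi K)^{2k}(T+1)\,q^{-2k}\lesssim K^{2k+1}q^{-2k}.$$

The choice of $q$ gives $\sigma\le4\rho$ and $\gamma\le c_1/q$, while $N\gamma^2\ge c_1^2q^{2k}/K^{2k+1}$. Thus (H5) holds for small $c_1$ and large $q$. Lemma 4 gives $R_{\rm inf}\gtrsim q^{2k}/(K^{2k+2}M)$. Returning to the original horizon by (1), and using $K\lesssim\log M$, proves the following.

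**Lemma 6:** If $T_\sigma$ and $M$ exceed a constant, then $R_{\rm inf}\gtrsim(\log M)^{-2k-2}\min\big(T_\sigma^{2k}/M,\ M^{-1/(k+1)}\big)$.

## V. Application to load flattening

### A. Precision with one report

*1) Blind reports:* Lemmas 2, 3 and 5 give the main result.

**Theorem 1:** Fix $k\ge1$ and $B\ge12k$. There are constants $c,C>0$ such that, for all $\varepsilon\in(0,1]$, $\sigma\in[0,1]$ and $T,M\ge C$,

$$c\,\Psi\le R_{\rm bl}\le C\Lambda^C\Psi,\qquad\Psi=\min\left\{\frac{T^{2k-1}T_\sigma}M,\ \frac{T^{k-1}}{\sqrt M},\ M^{-1/(2k)}\right\}.$$

The rate $\Psi$ decreases as $M^{-1/(2k)}$ until $M=T^{2k}$, then as $M^{-1/2}$ until $M=T^{2k}T_\sigma^2$. Only beyond that point does it show the $1/N$ averaging effect of [1].

*2) Informed reports:* Lemma 6 and the inequality $R_{\rm inf}\le R_{\rm bl}$ give the second result.

**Theorem 2:** Under the assumptions of Theorem 1, suppose that $\sigma\le1/T$. Then

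$$R_{\rm inf}\ge\frac c{(\log M)^{2k+2}}\min\left\{\frac{T^{2k}}M,\ M^{-1/(k+1)}\right\}.$$

Consequently, up to factors polylogarithmic in $NT$, both $R_{\rm inf}$ and $R_{\rm bl}$ equal $\min(T^2/M,\,M^{-1/2})$ when $k=1$. For any fixed $k$, both equal $T^{2k}/M$ when $M\ge T^{2k+2}$.

### B. Comparison with dual splitting

*1) The value of feedback:* Suppose instead that the $i$th drawn vehicle is sent $z_i$. It reports its response in one uniformly chosen slot, with Laplace noise of scale $L/\varepsilon$. Multiplying that coordinate by $T$ gives an unbiased estimate of $\bar u(z_i)$ with $V\lessapprox T^2/\varepsilon^2$.

By Lemma 2, this variant of the incremental method of [1] has error $\lessapprox T/M$ per slot, for any number of windows. For $\sigma\le1/T$ and $M\ge T^{2k+2}$, every one-round protocol is thus worse by a factor of at least $T^{2k-1}$, up to logarithms.

For $k=1$, $\sigma\ge1/T$ and $M\ge T^2/\sigma^2$, Theorem 1 reads $\Psi=T/(\sigma M)$. In this range, the calibrated bound of [1] has the same order, up to logarithms, as the best precision available from one blind report.

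*2) Error in the price:* The bound in [1] concerns the dual error, which here is $F^*-G(z)$ for an announced $z$. Both theorems also hold for this error, divided by $T$.

For the upper bounds, both decoders control a duality gap. The first announces $\sum_i\alpha_iz_i$, and concavity of $G$ applies. The second uses (2). The preliminary changes to $\sigma$ and to the energies move $G$ by $O(T/N)$ on $[0,1]^T$.

For the lower bounds, (1) persists because averaging $z$ over repeated slots does not decrease $G$. In Section IV-A, replace the probes of class $j$ by sampling mass $\rho/2$ on each of the two rigid types with set $[T]$ and thresholds $\ell(t_j)-1$ and $\ell(t_j)$. The target and the information bound are unchanged. On $\mathcal E$ the reference schedule is now optimal, so $F^*-G(z)\ge\frac12\|z-\bar g\|^2$. Guess $b_j$ by the sign of $(z-o-8\rho\ell)_{t_j}$. Each wrong guess costs at least $\gamma^2/4$, and Lemma 4 follows as before.

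## VI. Conclusion

The number of charging windows decides how far the iteration budget of private dual splitting can be reduced. With one window, a single blind report attains the order of the calibrated bound of [1], up to logarithms. For large fleets, each further window costs a factor $T^2$ that price feedback avoids.

The rate for informed reports remains open when $\sigma\gg1/T$, and when $k\ge2$ and $M<T^{2k+2}$. The lower bounds extend to any class of constraints containing the sets $\mathcal C(x)$, but the one-round upper bounds do not cover intermediate state-of-charge limits. The reports have polynomial but large length, and the constants have not been optimized for a horizon as short as $T=24$.
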